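\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tT}{\mathrm{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Products of Frame Soft Shrinkage Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the analysis operator of a frame of a real Hilbert space and let $F_\lambda=T^\dagger S_\lambda T$ be the frame soft shrinkage operator with threshold $\lambda$. For a basis, $F_\lambda F_\mu=F_{\lambda+\mu}$. We ask what remains of this law for redundant frames. For the union of two generic orthonormal bases of $\ell_2$, we prove that every odd nonexpansive map is a limit of products $F_{\lambda_m}\cdots F_{\lambda_1}$, each of which uses only two threshold values. One value never suffices. On the other hand, for every frame, a product with nonincreasing thresholds maps $x$ to zero as soon as $\lambda_1+\dots+\lambda_m\ge 3\|Tx\|_{\ell_3}$. The exponent $3$ is optimal, and it drops to $2$ for nondecreasing thresholds. In particular, for frames with $n$ elements, a signal removed by one application of $F_{2\lambda}$ is removed by $O(n^{1/3})$ applications of $F_\lambda$, and this order is attained in the plane.
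\end{abstract}

\section{Introduction}

Soft shrinkage of frame coefficients is often applied more than once. Chambolle and Lucier \cite{CL01} obtained a scale space by iterating translation-invariant wavelet shrinkage with a small threshold. For the connection with total variation diffusion, see \cite{SWBMW04}. The algorithm of Lyubarskii and Vershynin \cite{LV10} for Kashin representations computes its residuals by repeated shrinkage in a tight frame, with geometrically decreasing thresholds. If $T$ is the analysis operator of the frame, $T^\dagger$ its Moore--Penrose inverse and $S_\lambda$ the componentwise soft shrinkage, the maps in question are the products
\begin{equation}\label{eq:product}
F_{\lambda_m}\cdots F_{\lambda_1},\qquad F_\lambda\coloneqq T^\dagger S_\lambda T,\quad \lambda>0.
\end{equation}
For a Riesz basis we have $TT^\dagger=\Id$, so that \eqref{eq:product} equals $F_{\lambda_1+\dots+\lambda_m}$. The order of the factors is then irrelevant, and $x$ is mapped to zero exactly when the \emph{total threshold} $\lambda_1+\dots+\lambda_m$ is at least $\|Tx\|_\infty$.

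For an arbitrary frame, Hasannasab, Neumayer, Plonka, Setzer, Steidl and Geppert \cite{HNPSSG19} proved that $F_\lambda$ is a proximity operator for the norm $\|T\cdot\|_2$; see also \cite{Co23,GP22}. Since this norm does not depend on $\lambda$, all products \eqref{eq:product} are nonexpansive for it. They are also odd. This leads to two questions that we have not found in the literature. Which maps can be approximated by products of the shrinkage operators of one fixed frame? Which total threshold removes a given signal?

For the first question, we prove that oddness and nonexpansiveness are the only restrictions, already for the union of two generic orthonormal bases of $\ell_2$. Two threshold values per product are enough, and the total threshold can be arbitrarily small. The answer to the second question depends on the order of the thresholds. The total threshold $\|Tx\|_2$ always suffices, by a discrete version of the usual energy estimate for extinction times, compare \cite[Sec.~6]{BBCN21}. We show that $3\|Tx\|_3$ suffices for every frame if the thresholds are nonincreasing, in particular if they are constant. Unlike the analysis in \cite{LV10}, this requires no uncertainty principle. Both exponents are optimal. For localized frames, a multiple of $\|Tx\|_\infty$ suffices, as it does for bases.

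The first result also bears on Lipschitz-constrained neural networks. Compositions of operators $T^\dagger\,\mathrm{Prox}\,T$ underlie the proximal neural networks of \cite{HHNPSS20}. Goujon \cite{Go26} and Murari, Furuya and Sch\"onlieb \cite{MFS26} recently proved that several architectures with nonexpansive layers approximate all vector-valued nonexpansive maps; for soft shrinkage as an activation function, see also \cite{Depth}. In these works the weight matrices and biases are chosen layer by layer and depend on the target. In \eqref{eq:product} there are no biases, and one operator $T$ serves all layers, targets and accuracies. The target enters only through two numbers and the order in which they are used. Our result is qualitative and gives no bound on the number of factors. Its proof uses ideas from the construction of divergent products of orthogonal projections by Paszkiewicz, Kopeck\'a and M\"uller \cite{KM14,KP17,Pa12}, which we point out where they occur.

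Section~\ref{sec:prelim} collects notation and elementary facts. Section~\ref{sec:universal} answers the first question, and Section~\ref{sec:extinction} answers the second.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real Hilbert space and $I$ a finite or countable set. We identify a frame with its analysis operator $T\colon\HH\to\ell_2(I)$, which is bounded, injective and has closed range $\mathcal R(T)$. Then $T^\dagger=(T^*T)^{-1}T^*$, and $P\coloneqq TT^\dagger$ is the orthogonal projection onto $\mathcal R(T)$. We write $\HH_T$ for $\HH$ with the inner product $\langle x,y\rangle_T\coloneqq\langle Tx,Ty\rangle$. The norm of $\ell_p$ is $\|\cdot\|_p$, and $\|\cdot\|\coloneqq\|\cdot\|_2$. Clipping and soft shrinkage,
\[
C_\lambda(s)\coloneqq\max\{-\lambda,\min\{s,\lambda\}\},\qquad S_\lambda(s)\coloneqq s-C_\lambda(s),
\]
act componentwise on sequences. They satisfy $S_\lambda S_\mu=S_{\lambda+\mu}$ and $\beta C_\lambda(s)=C_{\beta\lambda}(\beta s)$ for $\beta>0$. The following is a special case of \cite[Thm.~3.2]{HNPSSG19}.

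\begin{thm}\label{thm:prox}
The operator $F_\lambda$ is the proximity operator on $\HH_T$ of the proper, convex, lower semi-continuous function
\[
f(y)\coloneqq\inf\bigl\{\lambda\|Ty+z\|_1+\tfrac12\|z\|^2: z\in\ker T^*\bigr\}.
\]
In particular, $F_\lambda$ is nonexpansive on $\HH_T$.
\end{thm}

Since $\langle F_\lambda x,x\rangle_T=\langle S_\lambda Tx,Tx\rangle$, we have
\begin{equation}\label{eq:dead}
F_\lambda x=0\quad\Longleftrightarrow\quad\|Tx\|_\infty\le\lambda.
\end{equation}

Let $\LL$ be the set of odd nonexpansive maps from $\ell_2=\ell_2(\N)$ to itself, with the topology of pointwise convergence. By equicontinuity, this is also the topology of pointwise convergence on a countable dense set, and that of uniform convergence on compact sets. Thus $\LL$ is separable and metrizable. Composition is jointly continuous, because
\[
\|G_nH_nx-GHx\|\le\|H_nx-Hx\|+\|G_nHx-GHx\|.
\]
Similarly, if $G$ is nonexpansive and $H$ maps a set $B$ into itself, then
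\begin{equation}\label{eq:telescope}
\sup_{x\in B}\|G^mx-H^mx\|\le m\sup_{x\in B}\|Gx-Hx\|.
\end{equation}

The orthogonal group $\OO(\ell_2)$ with the strong operator topology is a Polish group, see \cite[Sec.~9.B]{Ke95}. In particular, $U\mapsto U^*$ is continuous and Baire's theorem applies. We identify $\R^d$ with the span of the first $d$ unit vectors $e_1,\dots,e_d$ and extend matrices in $\OO(d)$ by the identity. Then $\bigcup_d\OO(d)$ is dense in $\OO(\ell_2)$.

\begin{example}\label{ex:two}
For $U\in\OO(\ell_2)$, the union of the orthonormal bases $\{e_k\}$ and $\{U^*e_k\}$ is a tight frame with analysis operator $T_Ux=(x,Ux)$. Here $\|x\|_{T_U}=\sqrt2\|x\|$, and the frame shrinkage operator is
\[
F^U_\lambda=\tfrac12\bigl(S_\lambda+U^*S_\lambda U\bigr)\in\LL.
\]
It depends continuously on $U$.
\end{example}

For a finite orthonormal system $b=(b_1,\dots,b_L)$ in $\ell_2$ and $\theta\in(0,\infty)^L$, we define the \emph{diagonal shrinkage}
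\[
D_{b,\theta}\,x\coloneqq x-\sum_{j=1}^LC_{\theta_j}(\langle b_j,x\rangle)\,b_j.
\]
If $L=1$, we call it a \emph{directional shrinkage}. The map $D_{b,\theta}$ belongs to $\LL$, depends continuously on $(b,\theta)$ and satisfies $D_{b,\theta}^m=D_{b,m\theta}$. It can be approximated by iterating a map that reacts only weakly to the coefficients.

\begin{lemma}\label{lem:weak}
Let $0<\beta\le1$ and $m\in\N$. Then
\[
Hx\coloneqq x-\sum_{j=1}^LC_{\theta_j/m}(\beta^2\langle b_j,x\rangle)\,b_j
\]
defines a map in $\LL$ with $\|H^mx-D_{b,\theta}\,x\|\le\|\theta\|/(m\beta^2)$ for all $x\in\ell_2$.
\end{lemma}

\begin{proof}
The map $H$ acts on the $j$-th coefficient by $\varphi(s)=s-C_{\theta_j/m}(\beta^2s)$, which is odd and has slopes in $[0,1]$. Hence $H\in\LL$. Let $s\ge0$ and $\delta\coloneqq\theta_j/(m\beta^2)$. The iterates $\varphi^k(s)$ are nonnegative and nonincreasing. Each step subtracts at most $\theta_j/m$, and it subtracts exactly this amount if the current value is at least $\delta$. Therefore either $\varphi^m(s)=s-\theta_j=S_{\theta_j}(s)$, or $0\le S_{\theta_j}(s)\le\varphi^m(s)\le\delta$. Summing the squared errors over $j$ gives the claim.
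\end{proof}

\section{On the maps generated by a single frame}\label{sec:universal}

The aim of this section is to show that, for generic $U$, the operators $F^U_\lambda$, $\lambda>0$, generate a dense subsemigroup of $\LL$. We first approximate the elements of $\LL$ by products of diagonal shrinkages. Then we show that one frame can imitate all diagonal shrinkages.

\subsection{Diagonal Shrinkage}

The first proposition is a counterpart for odd maps of the density theorems in \cite{Go26,MFS26}. Its proof is different. We interpolate linearly between two Gram matrices, a device familiar from work on the Kneser--Poulsen problem \cite{Al85}, and follow this path by small shrinkage steps. The rotation by projections in its first part is classical, see for instance \cite[Sec.~2]{KP17}.

\begin{proposition}\label{prop:directional}
The finite products of directional shrinkages are dense in $\LL$.
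\end{proposition}

\begin{proof}
Let $\mathcal G$ be the closure of the set of these products. It is a semigroup containing $\Id$. For $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ in $(\ell_2)^n$, write $X\rightsquigarrow Y$ if $Y$ lies in the closure of $\{(Wx_1,\dots,Wx_n):W\in\mathcal G\}$. By nonexpansiveness, this relation is transitive and is preserved under limits in $(X,Y)$. We have to prove $X\rightsquigarrow Y$ whenever $y_i=Gx_i$ with $G\in\LL$.

1.~We show that $X\rightsquigarrow Y$ if $X$ and $Y$ have the same Gram matrix. As $\tau\to\infty$, the directional shrinkage $D_{a,\tau}$ tends to the orthogonal projection onto $a^\perp$. Taking products and limits, we see that $\mathcal G$ contains all orthogonal projections of finite rank.

Let $E$ be the span of the $x_i$ and let $Z\colon E\to E^\perp$ be a linear isometry. The isometries $J_t\coloneqq\cos t\,\Id+\sin t\,Z$ from $E$ to $\ell_2$ satisfy $J_t^*J_s=\cos(t-s)\,\Id$. Hence the successive projections onto $J_{k\pi/(2m)}E$, $k=1,\dots,m$, map $x\in E$ to $\cos^m(\pi/(2m))Zx$, which tends to $Zx$. Thus $X\rightsquigarrow ZX$. If we choose the range of $Z$ orthogonal to the $y_i$ as well, the same argument gives $ZX\rightsquigarrow Y$.

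2.~Now let $y_i=Gx_i$. Denote the Gram matrices of $X$ and $Y$ by $\Gamma$ and $\Gamma'$, and put $\Delta\coloneqq\Gamma-\Gamma'$. Since $G$ is odd and nonexpansive, $\|y_i\pm y_j\|\le\|x_i\pm x_j\|$. This means that
\begin{equation}\label{eq:cone}
2|\Delta_{ij}|\le\Delta_{ii}+\Delta_{jj}\qquad\text{for all }i,j.
\end{equation}
Only \eqref{eq:cone} is used from here on. Take orthonormal vectors $z_1,\dots,z_n$ orthogonal to all $x_i$ and $y_i$. Replacing $x_i,y_i$ by $x_i+\delta z_i,\,y_i+\delta z_i$ leaves $\Delta$ unchanged, and we can let $\delta\to0$ at the end. So we may assume that $\Gamma$ and $\Gamma'$ are positive definite.

For each $i$ with $\Delta_{ii}>0$, define $\sigma^i\in\R^n$ and $\Delta^i\in\R^{n\times n}$ by
\[
\sigma^i_j\coloneqq\frac{2\Delta_{ij}}{\Delta_{ii}+\Delta_{jj}},\qquad
\Delta^i\coloneqq\frac{\Delta_{ii}}2\bigl(e_i(\sigma^i)^\tT+\sigma^ie_i^\tT\bigr).
\]
Then $\sigma^i_i=1$, and \eqref{eq:cone} gives $|\sigma^i_j|\le1$ and $\Delta=\sum_i\Delta^i$, where the sum runs over these indices.

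3.~One directional shrinkage subtracts a small multiple of $\Delta^i$ from the Gram matrix, up to an error of second order. To see this, fix a compact neighborhood $\mathcal K$ of the segment $[\Gamma,\Gamma']$ in the set of positive definite matrices, and let $u_1,\dots,u_n$ have Gram matrix $B\in\mathcal K$. For $h>0$ put $s\coloneqq e_i+h\sigma^i$, so that $S_h(s)=e_i$. Let $v$ be the vector in the span of the $u_j$ with $\langle v,u_j\rangle=s_j$ for all $j$. Then $\|v\|^2=s^\tT B^{-1}s$.

The shrinkage in direction $v/\|v\|$ with threshold $h/\|v\|$ changes the vector of coefficients of the $u_j$ in this direction from $s/\|v\|$ to $e_i/\|v\|$. The new Gram matrix is therefore
\[
B-\frac{ss^\tT-e_ie_i^\tT}{s^\tT B^{-1}s}
=B-\frac{h}{(B^{-1})_{ii}}\bigl(e_i(\sigma^i)^\tT+\sigma^ie_i^\tT\bigr)+O(h^2).
\]
For $h=(B^{-1})_{ii}\Delta_{ii}/(2m)$, this equals $B-\Delta^i/m+O(m^{-2})$, uniformly in $B\in\mathcal K$.

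Starting from $X$, perform this step once for each $i$ with $\Delta_{ii}>0$, and run through this cycle $m$ times. There are at most $nm$ steps. By induction, all Gram matrices that occur lie within $O(1/m)$ of $[\Gamma,\Gamma']$, and hence in $\mathcal K$ if $m$ is large. The last one is $\Gamma_m=\Gamma'+O(1/m)$. Regard $Y$ as an operator from $\R^n$ to $\ell_2$. Then $Y_m\coloneqq Y(\Gamma')^{-1/2}\Gamma_m^{1/2}$ has Gram matrix $\Gamma_m$, so $X\rightsquigarrow Y_m$ by part~1. Since $Y_m\to Y$, we obtain $X\rightsquigarrow Y$.
\end{proof}

Next, we store a whole list of directions in two operators. The separation of scales used for this adapts the idea behind \cite[Lemmas~2.1 and 2.2]{KP17}, which goes back to \cite{KM14,Pa12}.

\begin{proposition}\label{prop:two}
Let $G\in\LL$, let $X\subset\ell_2$ be finite and let $\varepsilon>0$. There are two diagonal shrinkages $D,D'$ and a finite product $W$ with factors in $\{D,D'\}$ such that $\|Wx-Gx\|<\varepsilon$ for all $x\in X$.
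\end{proposition}

\begin{proof}
By Proposition~\ref{prop:directional} and continuity, we may assume $G=D_{a_L,\tau_L}\cdots D_{a_1,\tau_1}$ with unit vectors $a_j$ and rational $\tau_j>0$. Let $E$ be the span of $X$ and the $a_j$. Choose $r>0$ such that $B\coloneqq\{x\in E:\|x\|\le r\}$ contains $X$.

Let $0<\beta_j\le2^{-j}$ and $m_j,M\in\N$ be parameters to be fixed below. As $\sum_j\beta_j^2<1$, the matrix $(\delta_{ij}-\beta_i\beta_j\langle a_i,a_j\rangle)_{i,j}$ is positive definite. It is thus the Gram matrix of vectors $z_1,\dots,z_L\in E^\perp$, and the vectors $b_j\coloneqq\beta_ja_j+z_j$ are orthonormal. Put $\theta_j\coloneqq M^j/\beta_j$.

Let $D'$ be the diagonal shrinkage for an orthonormal basis of $E'\coloneqq\operatorname{span}\{z_1,\dots,z_L\}$, with all thresholds equal to $r$. On the ball of radius $r$ in $E\oplus E'$, it acts as the orthogonal projection onto $E$. Hence, for $t>0$, the map $H_t\coloneqq D'D_{b,t\theta}$ sends $B$ into itself, and
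\[
H_tx=x-\sum_{i=1}^LC_{tM^i}\bigl(\beta_i^2\langle a_i,x\rangle\bigr)a_i,\qquad x\in B.
\]
Set $t_j\coloneqq\tau_j/(m_jM^j)$. For $t=t_j$, the summand with $i=j$ has the form in Lemma~\ref{lem:weak}. A summand with $i<j$ has norm at most $t_jM^i$, and one with $i>j$ has norm at most $\beta_i^2r$. By Lemma~\ref{lem:weak} and \eqref{eq:telescope},
\[
\sup_{x\in B}\bigl\|H_{t_j}^{m_j}x-D_{a_j,\tau_j}x\bigr\|
\le\frac{\tau_j}{m_j\beta_j^2}+\tau_j\sum_{i<j}M^{i-j}+m_jr\sum_{i>j}\beta_i^2.
\]
Choose $M$ large. Then choose $\beta_1,m_1,\beta_2,m_2,\dots$ in this order, with each $\beta_j$ small and each $m_j$ large in terms of the earlier choices. This makes the right-hand side smaller than $\varepsilon/L$ for every $j$.

All maps $D_{a_j,\tau_j}$ leave $B$ invariant, so $W\coloneqq H_{t_L}^{m_L}\cdots H_{t_1}^{m_1}$ differs from $G$ on $B$ by less than $\varepsilon$. The rational numbers $t_j$ are integer multiples of some $t_0>0$. Thus $W$ is a product of copies of $D\coloneqq D_{b,t_0\theta}$ and $D'$.
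\end{proof}

\subsection{Main Result}

We return to the frames of Example~\ref{ex:two}. By a small change of $U$, we can couple a given direction to a vector with many small entries. A very small threshold has a noticeable effect on such a vector, and the coupling transfers this effect to the given direction.

\begin{proposition}\label{prop:generic}
There is a dense $G_\delta$ set $\mathcal U\subset\OO(\ell_2)$ with the following property. For every $U\in\mathcal U$ and every diagonal shrinkage $D$, there are $\mu_n>0$ and $m_n\in\N$ such that
\[
m_n\mu_n\to0\qquad\text{and}\qquad(F^U_{\mu_n})^{m_n}\to D\quad\text{in }\LL.
\]
\end{proposition}

\begin{proof}
Let $D=D_{b,\theta}$ with finitely supported $b_j$ and rational $\theta_j$. Let $X$ be a finite set of finitely supported vectors and let $\varepsilon>0$. Denote by $\mathcal V(D,X,\varepsilon)$ the set of those $U$ for which some $\lambda>0$ and $m\in\N$ satisfy
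\[
m\lambda<\varepsilon,\qquad\max_{x\in X}\|(F_\lambda^U)^mx-Dx\|<\varepsilon.
\]
This set is open, and it suffices to prove that it is dense. Indeed, countably many of these $D$ are dense among all diagonal shrinkages. We then take for $\mathcal U$ the intersection of the sets $\mathcal V(D,\{z_1,\dots,z_n\},1/n)$ over these $D$ and over $n\in\N$, where $(z_k)$ is a dense sequence of finitely supported vectors.

1.~Let $U_0\in\OO(d)$. We may increase $d$ at will, so we assume that $X$ and the $b_j$ lie in $\R^d$. It is enough to find elements of $\mathcal V(D,X,\varepsilon)$ arbitrarily close to $U_0$ on the unit ball of $\R^d$.

Let $0<\beta<1$ and $m,M\in\N$, where all $M\theta_j$ are integers. Choose unit vectors $v_1,\dots,v_L$ with disjoint supports in $\{d+1,d+2,\dots\}$ such that $v_j$ has $(M\theta_j)^2$ entries equal to $1/(M\theta_j)$. Define a linear isometry $J\colon\R^d\to\ell_2$ by
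\[
Jb_j\coloneqq\sqrt{1-\beta^2}\,b_j+\beta v_j,\qquad Jx\coloneqq x\quad\text{for }x\perp b_1,\dots,b_L.
\]
Then $\|Jx-x\|\le2\beta\|x\|$. Let $Q\coloneqq2JJ^*-\Id$ be the reflection in $\mathcal R(J)$, and set $U\coloneqq U_0Q$. For $x\in\R^d$,
\begin{equation}\label{eq:close}
\|Ux-U_0x\|=2\operatorname{dist}(x,\mathcal R(J))\le4\beta\|x\|.
\end{equation}

2.~Put $\lambda\coloneqq1/(\beta Mm)$. Let $\widetilde S$ be the map that keeps the first $d$ coordinates and applies $S_\lambda$ to the others. It commutes with $U_0$. Hence both $S_\lambda$ and $U_0^*S_\lambda U_0$ differ from $\widetilde S$ by at most $\lambda\sqrt d$ at every point. For $c\in\mathcal R(J)$ we have $Qc=c$, and so
\[
F^U_\lambda c=\tfrac12\bigl(S_\lambda c+QU_0^*S_\lambda U_0c\bigr).
\]
Since $\frac12(\Id+Q)=JJ^*$, it follows that
\begin{equation}\label{eq:compress}
\|F^U_\lambda c-JJ^*\widetilde Sc\|\le\lambda\sqrt d,\qquad c\in\mathcal R(J).
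\end{equation}
We have $C_\lambda(sv_j)=C_{\lambda M\theta_j}(s)v_j$ for $s\in\R$, and $J^*v_j=\beta b_j$. The map $H\coloneqq J^*\widetilde SJ$ on $\R^d$ is therefore given by
\[
Hx=x-\sum_{j=1}^L\beta\,C_{\lambda M\theta_j}(\beta\langle b_j,x\rangle)b_j
=x-\sum_{j=1}^LC_{\theta_j/m}(\beta^2\langle b_j,x\rangle)b_j.
\]
By \eqref{eq:telescope} and \eqref{eq:compress}, we have $\|(F^U_\lambda)^mJx-JH^mx\|\le m\lambda\sqrt d$. Together with Lemma~\ref{lem:weak}, this gives for $x\in\R^d$
\begin{align*}
\|(F^U_\lambda)^mx-Dx\|
&\le\|x-Jx\|+m\lambda\sqrt d+\|JH^mx-H^mx\|+\|H^mx-Dx\|\\
&\le4\beta\|x\|+\frac{\sqrt d}{\beta M}+\frac{\|\theta\|}{m\beta^2}.
\end{align*}
Moreover, $m\lambda=1/(\beta M)$. If we first take $\beta$ small and then $m$ and $M$ large, we get $U\in\mathcal V(D,X,\varepsilon)$. Density follows from \eqref{eq:close}.
\end{proof}

\begin{thm}\label{thm:universal}
Let $U$ belong to the dense $G_\delta$ set $\mathcal U$. For every odd nonexpansive map $G\colon\ell_2\to\ell_2$, every compact set $K\subset\ell_2$ and every $\varepsilon>0$, there are $\lambda_1,\dots,\lambda_m>0$ with
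\[
\lambda_1+\dots+\lambda_m<\varepsilon,\qquad
\sup_{x\in K}\bigl\|F^U_{\lambda_m}\cdots F^U_{\lambda_1}x-Gx\bigr\|<\varepsilon.
\]
In addition, any one of the following conditions can be imposed:
\begin{itemize}
\item[i)] the thresholds take at most two values;
\item[ii)] $\lambda_1\le\dots\le\lambda_m$;
\item[iii)] $\lambda_1\ge\dots\ge\lambda_m$.
\end{itemize}
In particular, the pointwise closure of the semigroup generated by $\{F^U_\lambda:\lambda>0\}$ equals $\LL$.
\end{thm}

\begin{proof}
For i), Proposition~\ref{prop:two} applied to a finite net of $K$ gives a product of copies of two diagonal shrinkages $D,D'$ that is within $\varepsilon/2$ of $G$ on $K$. Replace every copy of $D$ by $(F^U_{\mu_n})^{m_n}$ and every copy of $D'$ by $(F^U_{\mu'_n})^{m'_n}$, with sequences from Proposition~\ref{prop:generic}. The number of copies is fixed and composition is continuous. So the new product has the required properties for large $n$.

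For ii) and iii), use Proposition~\ref{prop:directional} to approximate $G$ within $\varepsilon/2$ on $K$ by a product $D_L\cdots D_1$ of directional shrinkages. Replace $D_j$ by the $n_j$-th term $(F^U_{\mu_{j,n_j}})^{m_{j,n_j}}$ of its approximating sequence. Both inequalities hold whenever all $n_j$ are large enough. Since $\mu_{j,n}\to0$ for each $j$, we can choose the $n_j$ one after another so that the numbers $\mu_{j,n_j}$ are in any prescribed order.

The last assertion follows because $\LL$ contains all $F^U_\lambda$ and is closed under composition and pointwise limits.
\end{proof}

The number two in i) cannot be lowered, whatever the frame. This follows from Theorem~\ref{thm:prox} and an argument of Bruck \cite{Br75} for even convex functions.

\begin{proposition}
For every frame, every $\lambda>0$ and every $m\in\N$,
\[
\|x+F_\lambda^mx\|_T\ge2\|F_\lambda^mx\|_T,\qquad x\in\HH.
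\]
In particular, if $\HH\neq\{0\}$, then $-\Id$ is not a pointwise limit of maps $F_{\mu_n}^{m_n}$.
\end{proposition}

\begin{proof}
Let $x_k\coloneqq F_\lambda^kx$ and let $f$ be the even function from Theorem~\ref{thm:prox}. For $1\le k\le m$, we have $x_{k-1}-x_k\in\partial f(x_k)$ in $\HH_T$ and $f(-x_m)=f(x_m)\le f(x_k)$. The subgradient inequality gives $\langle x_{k-1}-x_k,x_k+x_m\rangle_T\ge0$. Hence $\|x_{k-1}+x_m\|_T\ge\|x_k+x_m\|_T$, and we chain these inequalities for $k=1,\dots,m$.
\end{proof}

Maps that are not odd can be reached by appending a constant coordinate. For a fixed accuracy, two bases of a finite dimensional space are enough.

\begin{corollary}
Let $K\subset\R^d$ be compact, $d'\in\N$ and $r,\varepsilon>0$. There are $n>\max\{d,d'\}$ and a single matrix $U\in\OO(n)$ with the following property. For every nonexpansive $g\colon K\to\R^{d'}$ with $\sup_K\|g\|\le r$, some product $W$ of copies of two operators $F^U_\lambda,F^U_\mu$ on $\R^n$ satisfies
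\[
\|W(x,r,0,\dots,0)-(g(x),0,\dots,0)\|<\varepsilon,\qquad x\in K.
\]
\end{corollary}

\begin{proof}
The assignment $\pm(x,r,0,\dots)\mapsto\pm(g(x),0,\dots)$, $x\in K$, is nonexpansive, since $\|g(x)+g(y)\|\le2r$. By Kirszbraun's theorem it has a nonexpansive extension $G_0\colon\ell_2\to\ell_2$. The odd part $z\mapsto\frac12(G_0(z)-G_0(-z))$ is an extension in $\LL$, to which Theorem~\ref{thm:universal}~i) applies.

By the Arzel\`a--Ascoli theorem, the admissible maps $g$ have a finite $\varepsilon/3$-net. Fix an element of $\mathcal U$ and choose for each member of the net a product with error less than $\varepsilon/3$. If we replace this element by a sufficiently close $U\in\OO(n)$, the errors of these finitely many products stay below $2\varepsilon/3$. Finally, the operators $F^U_\lambda$ leave $\R^n$ invariant.
\end{proof}

\section{On the total threshold that removes a signal}\label{sec:extinction}

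Now let $T$ be an arbitrary frame and $2\le p\le\infty$. We ask whether there is a constant $\gamma$ such that
\begin{equation}\tag{$E_p$}\label{eq:Ep}
\lambda_1+\dots+\lambda_m\ge\gamma\|Tx\|_p\quad\Longrightarrow\quad F_{\lambda_m}\cdots F_{\lambda_1}x=0
\end{equation}
for all $x\in\HH$ and all threshold sequences in a given class. The property becomes stronger as $p$ grows, and Riesz bases have it with $p=\infty$ and $\gamma=1$.

Throughout this section, $x_0\coloneqq x$, $x_k\coloneqq F_{\lambda_k}x_{k-1}$ and
\[
c_k\coloneqq Tx_k,\qquad s_k\coloneqq S_{\lambda_k}c_{k-1},\qquad q_k\coloneqq C_{\lambda_k}c_{k-1},\qquad\sigma_k\coloneqq\|s_k\|,\qquad\sigma_0\coloneqq\|c_0\|.
\]
Thus $c_{k-1}=s_k+q_k$ and $c_k=Ps_k$. The sequence $s_k$ has finite support and $\langle q_k,s_k\rangle=\lambda_k\|s_k\|_1$. Consequently,
\begin{equation}\label{eq:energy}
\sigma_{k-1}^2\ge\|c_{k-1}\|^2=\sigma_k^2+2\lambda_k\|s_k\|_1+\|q_k\|^2.
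\end{equation}
If $s_k\ne0$, then $\|q_k\|\ge\lambda_k$, and so $\sigma_{k-1}\ge\sigma_k+\lambda_k$. It follows that
\begin{equation}\label{eq:survive}
x_m\ne0\quad\Longrightarrow\quad\sigma_k>\lambda_{k+1}+\dots+\lambda_m\quad\text{for }0\le k\le m.
\end{equation}
The case $k=0$ shows that $(E_2)$ holds with $\gamma=1$ for arbitrary thresholds.

\subsection{Nonincreasing Thresholds}

To go beyond $p=2$, we follow a second coefficient sequence for $x_k$, whose entries change by at most $\lambda_k$ in step $k$. This bookkeeping resembles the analysis of greedy algorithms in \cite{DT96}. The main point is that the Euclidean norms of these sequences produce a sum that can be handled by summation by parts when the thresholds are nonincreasing.

\begin{thm}\label{thm:cube}
Let $T$ be any frame, $x\in\HH$ and $\lambda_1\ge\dots\ge\lambda_m>0$. Then
\[
\sum_{k=1}^m\lambda_k\|F_{\lambda_k}\cdots F_{\lambda_1}x\|_T^2\le9\|Tx\|_3^3.
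\]
Moreover, $F_{\lambda_m}\cdots F_{\lambda_1}x=0$ whenever $\lambda_1+\dots+\lambda_m\ge3\|Tx\|_3$.
\end{thm}

\begin{proof}
Put $\tau_1\coloneqq0$, $\tau_k\coloneqq\lambda_2+\dots+\lambda_k$ and $w_k\coloneqq c_0-q_1-\dots-q_k$.

1.~We begin with an estimate for a single step $k\ge2$. By induction, $Pw_k=c_k=Ps_k$. Hence $w_k-s_k$ is orthogonal to $c_{k-1}\in\mathcal R(T)$. Using $\langle q_k,s_k\rangle\ge0$ and $w_{k-1}=w_k+q_k$, we get
\begin{equation}\label{eq:step}
\begin{aligned}
\sigma_k^2\le\langle s_k,c_{k-1}\rangle
&=\langle w_k,q_k\rangle+\langle w_k,s_k\rangle\\
&\le\tfrac12\bigl(\|w_{k-1}\|^2-\|w_k\|^2\bigr)+\langle w_{k-1},s_k\rangle.
\end{aligned}
\end{equation}
Let $r_k\coloneqq S_{\tau_{k-1}/3}\,s_1=S_{\lambda_1+\tau_{k-1}/3}\,c_0$. Since $w_1=s_1$ and $\|q_j\|_\infty\le\lambda_j$, we have componentwise
\[
|w_{k-1}|\le|s_1|+\tau_{k-1}\le|r_k|+\tfrac43\tau_{k-1}.
\]
Together with \eqref{eq:energy} and $2\|r_k\|\sigma_k\le3\|r_k\|^2+\frac13\sigma_k^2$, this yields
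\[
2\lambda_k\langle w_{k-1},s_k\rangle\le3\lambda_k\|r_k\|^2+\tfrac13\lambda_k\sigma_k^2+\tfrac43\tau_{k-1}(\sigma_{k-1}^2-\sigma_k^2).
\]
Multiplying \eqref{eq:step} by $2\lambda_k$, we arrive at
\begin{equation}\label{eq:key}
\tfrac53\lambda_k\sigma_k^2\le\lambda_k\bigl(\|w_{k-1}\|^2-\|w_k\|^2\bigr)+\tfrac43\tau_{k-1}(\sigma_{k-1}^2-\sigma_k^2)+3\lambda_k\|r_k\|^2.
\end{equation}

2.~We sum \eqref{eq:key} over $k=2,\dots,m$. Let $A\coloneqq\sum_{k=2}^m\lambda_k\sigma_k^2$. As the thresholds are nonincreasing, summation by parts gives
\[
\sum_{k=2}^m\lambda_k\bigl(\|w_{k-1}\|^2-\|w_k\|^2\bigr)\le\lambda_1\sigma_1^2,\qquad
\sum_{k=2}^m\tau_{k-1}(\sigma_{k-1}^2-\sigma_k^2)=A-\tau_m\sigma_m^2\le A.
\]
For $\tau\in[\tau_{k-1},\tau_k]$ we have $\lambda_1+\tau_{k-1}/3\ge(2\lambda_1+\tau)/3$. With $z\coloneqq S_{2\lambda_1/3}\,c_0$, it follows that
\[
\sum_{k=2}^m\lambda_k\|r_k\|^2\le\int_0^\infty\|S_{\tau/3}\,z\|^2\,\mathrm d\tau=\|z\|_3^3.
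\]
Hence $\frac13A\le\lambda_1\sigma_1^2+3\|z\|_3^3$. Since $\sigma_1\le\|z\|$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k=1}^m\lambda_k\sigma_k^2\le4\lambda_1\|z\|^2+9\|z\|_3^3\le9\|S_{\lambda_1/3}\,c_0\|_3^3.
\end{equation}
In the last step we used that $|S_{\lambda_1/3}\,c_0|^3=(|z|+\lambda_1/3)^3\ge|z|^3+\lambda_1|z|^2$ on the support of $z$. As $\|x_k\|_T\le\sigma_k$, the first assertion follows.

3.~Suppose that $x_m\ne0$. By \eqref{eq:survive} and $\lambda_k\ge\lambda_{k+1}$,
\[
\sum_{k=1}^m\lambda_k\sigma_k^2>\sum_{k=1}^{m-1}\lambda_{k+1}(\tau_m-\tau_k)^2\ge\int_0^{\tau_m}(\tau_m-\tau)^2\,\mathrm d\tau=\frac{\tau_m^3}3.
\]
Thus \eqref{eq:sum} implies $\tau_m<3\|S_{\lambda_1/3}\,c_0\|_3$. Further, $\lambda_1<\|c_0\|_\infty\le\|c_0\|_3$, and so we have componentwise
\[
|S_{\lambda_1/3}\,c_0|\le\Bigl(1-\frac{\lambda_1}{3\|c_0\|_3}\Bigr)|c_0|.
\]
This gives $\tau_m<3\|c_0\|_3-\lambda_1$, that is, $\lambda_1+\dots+\lambda_m<3\|Tx\|_3$.
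\end{proof}

We do not claim that the factors $9$ and $3$ are best possible. The exponent is, as we show in Subsection~\ref{sec:sharp}.

\subsection{Localized Frames}

The behavior of a basis is recovered up to a constant if the matrix $(P_{il})$ of $P$ decays away from the diagonal. This is a localization condition in the spirit of \cite{Gr04}. It holds, for example, for tight filter banks with finitely many finitely supported filters, with constants independent of the signal length.

\begin{proposition}\label{prop:local}
Let $\varrho$ be a pseudometric on $I$ and let $\alpha,M\ge1$ satisfy
\[
\sum_{l\in I}(1+\varrho(i,l))^{-\alpha}\le M,\qquad\sum_{l\in I}|P_{il}|(1+\varrho(i,l))^{\alpha}\le M\qquad\text{for all }i\in I.
\]
Then $(E_\infty)$ holds for arbitrary thresholds, with $\gamma=4\sqrt{M(20M)^\alpha}$.
\end{proposition}

\begin{proof}
Let $\delta\coloneqq1/(20M)$. For fixed $j\in I$, put $\omega_i\coloneqq(1+\delta\varrho(i,j))^{-\alpha}$ and $\langle c,c'\rangle_{(j)}\coloneqq\sum_i\omega_ic_ic'_i$. In this proof, subscripts on $c$ and $q$ denote components. The triangle inequality and convexity give
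\[
\omega_l/\omega_i\le(1+\delta\varrho(i,l))^\alpha\le1+\delta(1+\varrho(i,l))^\alpha.
\]
By symmetry, both $|\omega_l/\omega_i-1|$ and $|\sqrt{\omega_l/\omega_i}-1|$ are at most $\delta(1+\varrho(i,l))^\alpha$. Therefore
\[
\sum_l|P_{il}|\,|\omega_l-\omega_i|\le\frac{\omega_i}{20},\qquad\|Pq\|_{(j)}\le\frac{21}{20}\|q\|_{(j)}\quad\text{for }q\in\ell_2(I).
\]
The second bound follows from Schur's test for the matrix with entries $P_{il}(\sqrt{\omega_i/\omega_l}-1)$.

Let $c\in\mathcal R(T)$ and $q\coloneqq C_\lambda c$. Since $|q_i|$ is a nondecreasing function of $|c_i|$, we have $|c_lq_i|\le c_lq_l+c_iq_i$. Using $Pc=c$, we get
\[
\bigl|\langle c,Pq\rangle_{(j)}-\langle c,q\rangle_{(j)}\bigr|
=\Bigl|\sum_{i,l}P_{il}(\omega_l-\omega_i)c_lq_i\Bigr|\le\tfrac1{10}\langle c,q\rangle_{(j)}.
\]
Also $\|q\|_{(j)}^2\le\langle c,q\rangle_{(j)}$. Expanding the squared norm of $PS_\lambda c=c-Pq$ now gives
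\[
\|PS_\lambda c\|_{(j)}^2\le\|c\|_{(j)}^2-\tfrac12\langle c,q\rangle_{(j)}.
\]

Set $N(c)\coloneqq\sup_j\|c\|_{(j)}$, so that $\|c\|_\infty\le N(c)\le\sqrt{M\delta^{-\alpha}}\,\|c\|_\infty$. If $\lambda<\|c\|_\infty$, then $c_iq_i\ge\lambda c_i^2/N(c)$ for all $i$, and hence
\[
N(PS_\lambda c)\le N(c)\sqrt{1-\frac{\lambda}{2N(c)}}\le N(c)-\frac\lambda4.
\]
If $x_m\ne0$, this applies in each of the $m$ steps. We conclude that $\lambda_1+\dots+\lambda_m<4N(Tx)\le\gamma\|Tx\|_\infty$.
\end{proof}

\subsection{Optimality of the Exponents}\label{sec:sharp}

For a frame with $n$ elements we have $\|Tx\|_3\le n^{1/3}\|Tx\|_\infty$. By \eqref{eq:dead} and Theorem~\ref{thm:cube},
\[
F_{2\lambda}x=0\quad\Longrightarrow\quad F_\lambda^mx=0\quad\text{for all }m\ge6n^{1/3}.
\]
For a basis, two steps suffice. The next example shows that the order $n^{1/3}$ is needed for Parseval frames of $\R^2$.

\begin{example}\label{ex:plane}
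Let $L$ be a positive multiple of $6$, let $n\coloneqq2L^3+1$, and let $\mathbf 1\in\R^{L^3}$ be the vector of ones. The vectors
\[
u\coloneqq(0,\ 2\cdot\mathbf 1,\ \mathbf 1),\qquad v\coloneqq(1,\ L^{-2}\mathbf 1,\ -2L^{-2}\mathbf 1)
\]
in $\R^n$ are orthogonal, with $\|u\|^2=5L^3$ and $\|v\|^2=1+5/L$. Let $T$ be an isometry from $\R^2$ onto their span, and let $Tx=u$. Then $F_2x=0$. On the other hand, $S_1u=(0,\mathbf 1,0)$, so that
\[
TF_1x=\tfrac25u+h_1v,\qquad h_1=\frac L{1+5/L}.
\]
For $\alpha\in\{0,\frac25\}$ and $1\le h\le L$, all entries of $\alpha u+hv$ except the first have modulus at most $\frac45+\frac16<1$. Hence $S_1(\alpha u+hv)=(h-1)e_1$ and
\[
PS_1(\alpha u+hv)=\frac{h-1}{1+5/L}\,v.
\]
Since $y/(1+5/L)\ge y-5$ for $0\le y\le L$, induction shows that the coefficient $h_k$ of $v$ in $TF_1^kx$ satisfies $1\le L+1-6k\le h_k\le L$ for $1\le k\le L/6$. Altogether,
\[
F_1^{L/6}x\ne0,\qquad\|Tx\|_\infty=2,\qquad\|Tx\|_3=9^{1/3}L.
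\]
\end{example}

Combining this example with Theorem~\ref{thm:universal}, we obtain the exact exponents for a generic pair of bases.

\begin{corollary}
For all $U$ in a dense $G_\delta$ subset of $\OO(\ell_2)$ and all $2\le p\le\infty$, the frame $T_U$ has the following properties.
\begin{itemize}
\item[i)] For constant thresholds, and likewise for nonincreasing ones, \eqref{eq:Ep} holds if and only if $p\le3$.
\item[ii)] For nondecreasing thresholds, and likewise for arbitrary ones, \eqref{eq:Ep} holds if and only if $p=2$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:cube} and \eqref{eq:survive}. For necessity, let $\mathcal W_k$, $k\in\N$, be the set of $U$ for which there are a multiple $L\ge k$ of $6$ and a vector $x\in\ell_2$ with
\begin{equation}\label{eq:bad}
(F^U_1)^{L/6}x\ne0,\qquad\|T_Ux\|_\infty<3,\qquad\|T_Ux\|_3<3L.
\end{equation}
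This set is open. To see that it is dense, let $U_0\in\OO(d)$ with $d$ arbitrarily large. With $P$ and $u$ from Example~\ref{ex:plane}, put
\[
U\coloneqq U_0|_{\R^d}\oplus(2P-\Id)\oplus\Id,\qquad x\coloneqq(0,u,0).
\]
For $c\in\mathcal R(P)$ we have $F^U_1(0,c,0)=(0,PS_1c,0)$, and $T_Ux=(x,x)$. Since $18^{1/3}<3$, the conditions \eqref{eq:bad} hold. Hence $\mathcal U\cap\bigcap_k\mathcal W_k$ is a dense $G_\delta$ set. Fix $U$ in this set, and take vectors $x$ satisfying \eqref{eq:bad} for a sequence $L\to\infty$.

i) For $p>3$, \eqref{eq:bad} gives $\|T_Ux\|_p\le3L^{3/p}=o(L)$, while $x$ survives constant thresholds of total size $L/6$. So \eqref{eq:Ep} fails.

ii) By \eqref{eq:survive}, we have $\|T_Ux\|>L/6$. Thus the unit vectors $y\coloneqq x/\|x\|$ satisfy $\|T_Uy\|=\sqrt2$ and $\|T_Uy\|_\infty\to0$. Consequently, $\|T_Uy\|_p\to0$ for every $p>2$. Apply Theorem~\ref{thm:universal}~ii) with $G=\langle\cdot,y\rangle e_1$, $K=\{y\}$ and $\varepsilon=\frac14$. This gives nondecreasing thresholds, all smaller than $\frac14$, whose product of shrinkage operators maps $y$ to a vector with first entry greater than $\frac34$. By \eqref{eq:dead}, this vector survives one more step with threshold $\frac12$. So $y$ survives a nondecreasing sequence of total threshold greater than $\frac12$, and \eqref{eq:Ep} fails for $p>2$.
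\end{proof}

\begin{thebibliography}{99}

\bibitem{Al85}
R.~Alexander.
Lipschitzian mappings and total mean curvature of polyhedral surfaces.~I.
\emph{Trans. Amer. Math. Soc.} 288, 1985.

\bibitem{Br75}
R.~E. Bruck.
Asymptotic convergence of nonlinear contraction semigroups in Hilbert space.
\emph{J. Funct. Anal.} 18, 1975.

\bibitem{BBCN21}
L.~Bungert, M.~Burger, A.~Chambolle, and M.~Novaga.
Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals.
\emph{Anal. PDE} 14, 2021.

\bibitem{CL01}
A.~Chambolle and B.~J. Lucier.
Interpreting translation-invariant wavelet shrinkage as a new image smoothing scale space.
\emph{IEEE Trans. Image Process.} 10, 2001.

\bibitem{Co23}
P.~L. Combettes.
Resolvent and proximal compositions.
\emph{Set-Valued Var. Anal.} 31, 2023.

\bibitem{Depth}
\emph{Depth bounds for 1-Lipschitz neural networks.}
Preprint, arXiv:2612.49038.

\bibitem{DT96}
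R.~A. DeVore and V.~N. Temlyakov.
Some remarks on greedy algorithms.
\emph{Adv. Comput. Math.} 5, 1996.

\bibitem{GP22}
J.~A. Geppert and G.~Plonka.
Frame soft shrinkage operators are proximity operators.
\emph{Appl. Comput. Harmon. Anal.} 57, 2022.

\bibitem{Go26}
A.~Goujon.
Universality of certifiably 1-Lipschitz ReLU networks.
arXiv:2611.37762, 2026.

\bibitem{Gr04}
K.~Gr\"ochenig.
Localization of frames, Banach frames, and the invertibility of the frame operator.
\emph{J. Fourier Anal. Appl.} 10, 2004.

\bibitem{HHNPSS20}
M.~Hasannasab, J.~Hertrich, S.~Neumayer, G.~Plonka, S.~Setzer, and G.~Steidl.
Parseval proximal neural networks.
\emph{J. Fourier Anal. Appl.} 26, 2020.

\bibitem{HNPSSG19}
M.~Hasannasab, S.~Neumayer, G.~Plonka, S.~Setzer, G.~Steidl, and J.~Geppert.
Frame soft shrinkage as proximity operator.
arXiv:1910.02843, 2019.

\bibitem{Ke95}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
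Springer, New York, 1995.

\bibitem{KM14}
E.~Kopeck\'a and V.~M\"uller.
A product of three projections.
\emph{Studia Math.} 223, 2014.

\bibitem{KP17}
E.~Kopeck\'a and A.~Paszkiewicz.
Strange products of projections.
\emph{Israel J. Math.} 219, 2017. arXiv:1508.05029.

\bibitem{LV10}
Yu.~Lyubarskii and R.~Vershynin.
Uncertainty principles and vector quantization.
\emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{MFS26}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
Universal approximation by 1-Lipschitz networks: the vector-valued case.
arXiv:2612.03560, 2026.

\bibitem{Pa12}
A.~Paszkiewicz.
The Amemiya--Ando conjecture falls.
arXiv:1203.3354, 2012.

\bibitem{SWBMW04}
G.~Steidl, J.~Weickert, T.~Brox, P.~Mr\'azek, and M.~Welk.
On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs.
\emph{SIAM J. Numer. Anal.} 42, 2004.

\end{thebibliography}
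\end{document}
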